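# Sharp approximation exponents for pairwise learning with the hinge loss

Claude

*Autonomous unpublished manuscript*

**Abstract** Learning rates for regularized pairwise algorithms rest on a decay assumption for an approximation error on pairs. When the task is to decide whether two examples share a binary label, the Bayes rule is the tensor square of the Bayes classifier. We ask whether the decay assumption is likewise inherited from the classification problem. Suppose that labels are noise-free and that the hinge approximation error for classification is $O(\lambda^\beta)$. We prove that the best exponent guaranteed for the product kernel is exactly $(3\beta-1)_+/(3-\beta)$. This worst case occurs for the Gaussian kernel on an interval, even for the misclassification error. Consistency is inherited for all kernels if and only if $\beta\ge 1/3$. Under bounded noise we determine the exact exponent for every Sobolev kernel of integer order on an interval, and find that only the first order loses nothing.

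**Keywords** Pairwise learning · Approximation error · Hinge loss · Tensor product · RKHS

**Mathematics Subject Classification (2010)** 68Q32 · 68T05 · 41A25 · 46E22

## 1 Introduction

Let $\mathcal X$ be a compact subset of a Euclidean space, and let $\rho$ be a distribution on $\mathcal X\times\{\pm1\}$ with marginal $\rho_X$. Two learning problems come with $\rho$. In classification one predicts $y$ from $x$. In similarity learning one receives the inputs of two independent examples $(x,y)$, $(x',y')$ and predicts $yy'$. The hinge risks of the two problems are

$$\mathcal E_1(g)=\mathbb E\,(1-yg(x))_+,\qquad \mathcal E(f)=\mathbb E\,(1-yy'f(x,x'))_+ .$$

The first is minimized by $g_c=\operatorname{sign}(g_\rho)$, where $g_\rho(x)=\mathbb E[y|x]$. Guo, Ying and Zhou [7, Lemma 2.1] computed a minimizer of the second. Their formula simplifies to $\operatorname{sign}(g_\rho(x)g_\rho(x'))$. Hence $f_c=g_c\otimes g_c$ minimizes $\mathcal E$, where $(g\otimes h)(x,x')=g(x)h(x')$.

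The standard kernels on pairs have the same product form. A Mercer kernel $k$ on $\mathcal X$, with reproducing kernel Hilbert space (RKHS) $\mathcal H_k$, induces

$$K((x,x'),(u,u'))=k(x,u)\,k(x',u'),\qquad \mathcal H_K=\mathcal H_k\otimes\mathcal H_k .$$

Bilinear similarities and the Gaussian kernel on $\mathcal X^2$ arise in this way; see [5] for applications. The approximation errors of the two problems are

$$\mathcal D_1(\lambda)=\min_{g\in\mathcal H_k}\Big\{\mathcal E_1(g)-\mathcal E_1(g_c)+\frac\lambda2\|g\|_k^2\Big\},\qquad 
\mathcal D(\lambda)=\min_{f\in\mathcal H_K}\Big\{\mathcal E(f)-\mathcal E(f_c)+\frac\lambda2\|f\|_K^2\Big\}.$$

Rates for online classification assume polynomial decay of $\mathcal D_1$ [15]. The rate for online pairwise learning in [7, Corollary 4] assumes polynomial decay of $\mathcal D$.

The distribution, the target and the hypothesis space of the pairwise problem are all tensor squares. *Does the assumption on $\mathcal D$ then follow from the assumption on $\mathcal D_1$, and with which exponent?*

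This paper determines the exponent and shows that the implication fails below a sharp threshold. The reason is that the hinge loss does not penalize a large value of the correct sign. In a pair, such a value in one coordinate multiplies the errors made in the other. We show that no function in $\mathcal H_K$, of any tensor rank, avoids this effect in the worst case.

Section 2 states the results and compares them with earlier work. Section 3 contains the proofs, and Section 4 lists some remaining questions.

## 2 Learning algorithm and main results

We first recall the algorithm of [7] for the pair label $r(y,y')=yy'$.

**Definition 1** For an i.i.d. sample $\{(x_t,y_t)\}_{t=1}^T$, a parameter $\lambda>0$ and step sizes $\eta_t>0$, online regularized pairwise learning (ORPL) starts from $f_1=f_2=0$ and sets

$$f_{t+1}=(1-\eta_t\lambda)f_t+\frac{\eta_t}{t-1}\sum_{j=1}^{t-1}y_ty_j\,\mathbf 1_{\{y_ty_jf_t(x_t,x_j)\le1\}}\,K((x_t,x_j),\cdot),\qquad 2\le t\le T.$$

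Let $f_\lambda$ be the minimizer in the definition of $\mathcal D(\lambda)$. By [7, Theorem 3], if $0<\lambda\le1$ and $\eta_t=1/(\lambda t)$, then

$$\mathbb E\|f_{T+1}-f_\lambda\|_K^2\le \frac{C\log T}{\lambda^2T},\tag{1}$$

with $C$ independent of $\lambda$ and $T$. That theorem holds for any bounded pair label $r$ and any Mercer kernel on $\mathcal X^2$.

Our subject is the quality of the limit $f_\lambda$. Besides $\mathcal D(\lambda)$ we consider the misclassification error

$$\mathcal R(f)=\operatorname{Prob}\{yy'f(x,x')<0\}.$$

We call $\rho$ *noise-free* if $y=g_c(x)$ almost surely. In that case $\mathcal R(f_\lambda)\le\mathcal E(f_\lambda)\le\mathcal D(\lambda)$. We say that $\rho$ *has exponent* $\beta\in(0,1]$ if $\mathcal D_1(\lambda)=O(\lambda^\beta)$ as $\lambda\to0$. Put

$$\Phi(\beta)=\frac{(3\beta-1)_+}{3-\beta}.$$

**Theorem 1** *Let $k$ be any Mercer kernel and let $\rho$ be noise-free with exponent $\beta$. If $\beta>1/3$, then $\mathcal D(\lambda)=O(\lambda^{\Phi(\beta)})$. If $\beta=1/3$, then $\mathcal D(\lambda)\to0$ as $\lambda\to0$.*

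For example, the exponent $1/2$ becomes $1/5$. Our main result says that this loss is unavoidable for a broad class of smooth kernels. Consider the following condition.

**(S)** $\mathcal X=[0,1]$, $\mathcal H_k\subset C^\infty[0,1]$, and there is a function $\omega>0$ such that $\omega P\in\mathcal H_k$ for every polynomial $P$.

The Gaussian kernel $\exp(-(x-x')^2/\sigma^2)$ satisfies (S) with $\omega(x)=e^{-x^2/\sigma^2}$, as one sees by expanding $e^{2xx'/\sigma^2}$.

**Theorem 2** *Let $k$ satisfy (S) and let $0<\beta<1$. There is a noise-free $\rho$ with exponent $\beta$ such that*

$$\limsup_{\lambda\to0}\ \lambda^{-\gamma}\,\mathcal R(f_\lambda)=\infty\qquad\text{for every }\gamma>\Phi(\beta).$$

*In particular, if $\beta\le1/3$, then neither $\mathcal R(f_\lambda)$ nor $\mathcal D(\lambda)$ decays at any polynomial rate.*

The Gaussian kernel is universal, so its approximation error still tends to zero. For general kernels even this can fail when $\beta<1/3$.

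**Theorem 3** *There is a Mercer kernel on $[0,1]$ such that, for each $0<\beta<1$, some noise-free $\rho$ with exponent $\beta$ has the following property, with constants $c,\nu>0$.*

*(i) If $\beta<1/3$, then $\inf_{f\in\mathcal H_K}\mathcal E(f)\ge c$, and $\mathcal R(f_\lambda)\ge c$ for all $0<\lambda\le1/8$.*

*(ii) If $\beta\ge1/3$, then $\mathcal D(\lambda)\ge c\,\lambda^{\Phi(\beta)}(\log\frac1\lambda)^{-\nu}$ for all small $\lambda$.*

We next allow *bounded noise*, meaning that $|g_\rho|$ is almost surely bounded away from zero. The answer now depends on the smoothness of the kernel. For an integer $m\ge1$ put

$$\mu=\max\{1,\,m-\tfrac12\},\qquad \Phi_m(\beta)=\frac{\beta}{\beta+\mu(1-\beta)}.$$

**Theorem 4** *Let $\mathcal X=[0,1]$. In (i) and (ii), let $0<\beta<1$ and let $\mathcal H_k$ be the Sobolev space $H^m[0,1]$ with an equivalent norm.*

*(i) If $\rho$ has bounded noise and exponent $\beta$, then $\mathcal D(\lambda)=O(\lambda^{\Phi_m(\beta)}\log^2\frac1\lambda)$.*

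*(ii) For some such $\rho$ and some $c,\nu>0$, we have $\mathcal D(\lambda)\ge c\,\lambda^{\Phi_m(\beta)}(\log\frac1\lambda)^{-\nu}$ for all small $\lambda$.*

*(iii) For the Gaussian kernel, there is a $\rho$ with bounded noise and exponent $1$ for which $\mathcal D(\lambda)$ has no polynomial rate of decay.*

Note that $\Phi_1(\beta)=\beta$, while $\Phi_m(\beta)<\beta$ for $m\ge2$. Thus the Laplace kernel $e^{-|x-x'|}$ preserves the exponent, and the cubic spline kernel does not.

The threshold $1/3$ carries over to the algorithm.

**Corollary 5** *Let $\rho$ be noise-free with exponent $\beta$.*

*(i) If $\beta>1/3$, then ORPL with $\lambda=T^{-\frac{3-\beta}{4+4\beta}}$ and $\eta_t=1/(\lambda t)$ satisfies*
$$\mathbb E\,\mathcal E(f_{T+1})=O\big(T^{-\frac{3\beta-1}{4+4\beta}}\sqrt{\log T}\big).$$

*(ii) Let $\beta\le1/3$, and take $k$ and $\rho$ from Theorem 2. Fix $b>0$, and for each $T$ choose any $\lambda\ge T^{-b}$ and any step sizes $\eta_t\le1/\lambda$. Then $\mathbb E\,\mathcal E(f_{T+1})$ is not $O(T^{-\epsilon})$ for any $\epsilon>0$.*

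*(iii) For every $\beta$, run the univariate online SVM with $\lambda=T^{-\frac1{2+2\beta}}$ and $\eta_t=1/(\lambda t)$, and clip its last iterate to $[-1,1]$. The resulting function $\hat g$ satisfies*
$$\mathbb E\,\mathcal E(\hat g\otimes\hat g)=O\big(T^{-\frac{\beta}{2+2\beta}}\sqrt{\log T}\big).$$

By (ii) and (iii), the pairwise formulation can lose every polynomial rate on a task that is learned at a polynomial rate from the same sample, with the same kernel $k$ and the same loss. We do not claim that the powers of $T$ in (i) and (iii) are optimal.

### 2.1 Related work and discussion

The closest work is [7], which supplies the Bayes rule and the estimate (1), and leaves the decay of $\mathcal D$ as a hypothesis. We know of no earlier study of how this decay depends on that of $\mathcal D_1$.

For product kernels, the transfer results we know are qualitative. Universality of $k$ passes to $K$ [14], whereas the weaker property of being characteristic need not pass to products [13]. Pahikkala et al. [9] compare the regularization bias of a kernel on pairs with that of its symmetrization. Since $f_\lambda$ is symmetric by uniqueness, our results apply to the symmetrized product kernel as well.

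Bao et al. [1] show that, up to exchanging the two labels, the pairwise and pointwise misclassification errors of a classifier determine each other. Their surrogate bounds retain the pairwise approximation error as a separate term. Theorem 3 shows that no such equivalence holds for the hinge risk.

Approximation errors for the pairwise hinge loss are bounded by Lei and Shi [8] for ranking, using Gaussian kernels of varying width and assumptions on the distribution of pairs. Zhou, Wang and Zhou [16] bound them for structured ReLU networks, assuming smooth conditional probabilities. Those networks multiply bounded functions and truncate the result. In a fixed RKHS truncation increases the norm, and Theorem 4 measures the consequence.

Convex surrogates are known to select poor classifiers from restricted classes [3, 6]. In our examples the hinge loss succeeds on the classification problem, and the failure is created by forming pairs.

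Several tools below are borrowed. Forcing geometric growth through alternating sign constraints is familiar from weight lower bounds for perceptrons [2]. Theorem 4(i) combines Smolyak's construction [11] with an integration by parts from the theory of composition operators [4]. Theorem 4(iii) reduces to the slow approximation of non-analytic functions by a fixed Gaussian kernel, a phenomenon studied in [10]. The main new step is to force growth in the two variables alternately, with probabilities balanced so that the classification problem keeps its exponent.

## 3 Technical results and proofs

Put $\kappa=\sup_x\sqrt{k(x,x)}$ and $u_-=\max\{-u,0\}$. We use the standard facts that $\|g\otimes h\|_K=\|g\|_k\|h\|_k$, that $\|f\|_\infty\le\kappa^2\|f\|_K$, and that the sections $f(x,\cdot)$ and $f(\cdot,x)$ lie in $\mathcal H_k$ with norm at most $\kappa\|f\|_K$. The constant $C$ may change from line to line.

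### 3.1 General technical results

For $0<\beta<1$ set $p=2\beta/(1-\beta)$. Then

$$\beta=\frac p{p+2},\qquad \Phi(\beta)=\frac{(p-1)_+}{p+3},\qquad \Phi_m(\beta)=\frac p{p+2\mu},$$

and $\beta=1/3$ corresponds to $p=1$. The following reformulation is standard.

**Lemma 3.1** The distribution $\rho$ has exponent $\beta$ if and only if

$$\mathcal A(R):=\inf_{\|g\|_k\le R}\mathcal E_1(g)-\mathcal E_1(g_c)=O(R^{-p})\qquad\text{as }R\to\infty .$$

*Proof* For sufficiency, take $R=\lambda^{-1/(p+2)}$ in $\mathcal D_1(\lambda)\le\mathcal A(R)+\lambda R^2/2$. Conversely, suppose $\mathcal D_1(\lambda)\le C\lambda^\beta$. The minimizer has norm at most $R=\sqrt{2C}\lambda^{(\beta-1)/2}$, and its excess risk is at most $C\lambda^\beta=O(R^{-p})$. □

**Lemma 3.2** For all real $u,u'$,

$$(1-uu')_+\le(1+|u'|)(1-u)_++|u|\,(1-u')_+ .\tag{2}$$

Consequently $\mathcal E(g\otimes g)\le(1+2\|g\|_\infty)\,\mathcal E_1(g)$ for every bounded measurable $g$.

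*Proof* Let $v=\max\{u,1\}$ and $v'=\max\{u',1\}$. Then $1-uu'\le vv'-uu'=(v-u)v'+u(v'-u')$, which gives (2). Now take $u=yg(x)$ and $u'=y'g(x')$, and use independence. □

We now describe the configuration behind Theorem 2. Let $s_*=2p/(p-1)$ if $p>1$, and $s_*=\infty$ otherwise. Given $0<s<s_*$, choose parameters in the following order.

1. Choose $\bar p>\max\{p,1\}$ with $2\bar p/(\bar p-1)>s$. Put $\alpha_0=0$ and $\alpha_j=1+\alpha_{j-1}/\bar p$. Then $\alpha_1=1$, and $\alpha_j$ increases to $\bar p/(\bar p-1)$.
2. Choose $J\ge2$ and $\delta>0$ with $2\delta<\min\{2\alpha_{J-1}-s,\ 1-p/\bar p\}$.
3. Choose positive even integers $d_1<\dots<d_J$ growing so fast that the numbers $\theta_j=(\alpha_j-\alpha_{j-1})/d_j$ satisfy $d_j\theta_{j+1}\le\delta/J$ for $j<J$. The $\theta_j$ are strictly decreasing.
4. Choose an integer $n>d_J$ with $n\theta_J>s$.

**Definition 2** For $N\ge1$ let $w_j=N^{-\theta_j}$. The *ladder* of height $N$ consists of the levels $(B_j,A_j)$, $1\le j\le J$, where

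$$B_j=\{w_j,2w_j,\dots,d_jw_j\},\qquad A_j=\{(d_j+1)w_j,\dots,(d_j+n)w_j\}.$$

The point $iw_j\in B_j$ has label $y(iw_j)=(-1)^{i+1}$, and the points of $A_j$ have label $+1$.

For large $N$ we have $(d_j+n)w_j<w_{j+1}$, and the whole ladder lies in any prescribed neighbourhood of $0$. The next theorem is the key estimate.

**Theorem 6** *Assume (S), and fix $c,C_0>0$. There is $N_0$, depending only on $k$, $c$, $C_0$ and the parameters above, such that the following holds for $N\ge N_0$. Suppose that $\rho$ gives each labelled point of $A_j$ mass at least $c$, and each labelled point of $B_j$ mass at least $cN^{-p\alpha_j-\alpha_{j-1}}$, for $1\le j\le J$. Then every $f\in\mathcal H_K$ with*

$$\mathcal E(f)\le C_0N^{-p}\qquad\text{and}\qquad\|f\|_K\le C_0N^s$$

*satisfies $\mathcal R(f)\ge c^2N^{-p}$.*

Its proof uses a lemma which says that a smooth function respecting the signs on $B_j$ must grow from $A_j$ to $A_{j+1}$. Put $q_j=(w_j/w_{j+1})^{d_j}$, which tends to $0$ as $N\to\infty$.

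**Lemma 3.3** Let $N$ be large and $j<J$. For every $g\in C^n[0,1]$ and $a\in A_j$,

$$g(a)\le C\Big(q_j\max_{A_{j+1}}|g|+w_{j+1}^{\,n}\|g^{(n)}\|_\infty+\max_{b\in B_j}\,(y(b)g(b))_-\Big),$$

where $C$ depends only on $d_j$, $d_{j+1}$ and $n$.

*Proof* Write $d=d_j$, $w=w_j$ and $W=w_{j+1}$. Consider the divided difference of $g$ at the $d+1$ nodes $B_j\cup\{a\}$. Since $d$ is even, the signs of its coefficients are the labels of the nodes. By the mean value theorem for divided differences, there is $\xi\in[0,W]$ with

$$c_a\,g(a)+\sum_{b\in B_j}c_b\,y(b)g(b)=\frac{w^d g^{(d)}(\xi)}{d!}.\tag{3}$$

Here $c_a,c_b>0$ depend only on the integers $d$, $a/w$ and $b/w$.

Let $Q$ be the Taylor polynomial of $g$ at $0$ of degree at most $n-1$. Then

$$\max_{A_{j+1}}|g-Q|+W^d|g^{(d)}(\xi)-Q^{(d)}(\xi)|\le CW^n\|g^{(n)}\|_\infty .$$

The polynomial $x\mapsto Q(Wx)$ is determined by its values at the $n$ integers $d_{j+1}+1,\dots,d_{j+1}+n$. Equivalence of norms in dimension $n$ therefore gives $W^d|Q^{(d)}(\xi)|\le C\max_{A_{j+1}}|Q|$. It follows that

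$$w^d|g^{(d)}(\xi)|\le Cq_j\Big(\max_{A_{j+1}}|g|+W^n\|g^{(n)}\|_\infty\Big).$$

Insert this in (3) and use $q_j\le1$. □

*Proof of Theorem 6* All constants in this proof are independent of $N$, $\rho$ and $f$. Let $A=\bigcup_jA_j$. The loss at a pair of atoms is at most $\mathcal E(f)$ divided by the mass of that pair. Hence, for large $N$,

$$f\ge1-C_0c^{-2}N^{-p}\ge\tfrac12\qquad\text{on }A\times A.\tag{4}$$

For the same reason, for $x\in A$ and $b\in B_j$,

$$(y(b)f(x,b))_-+(y(b)f(b,x))_-\le Cv_j,\qquad v_j:=N^{p(\alpha_j-1)+\alpha_{j-1}} .$$

By (S) and the closed graph theorem, $\|g^{(n)}\|_\infty\le C\|g\|_k$ on $\mathcal H_k$. So every section $g$ of $f$ satisfies

$$w_{j+1}^{\,n}\|g^{(n)}\|_\infty\le C\varepsilon,\qquad\varepsilon:=N^{s-n\theta_J}.$$

Let $M_{i,j}=\max_{A_i\times A_j}f$. By (4), this is also the maximum of $|f|$ on that set. Applying Lemma 3.3 to sections in either variable gives, for $i\le J$ and $j<J$,

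$$M_{i,j}\le C(q_jM_{i,j+1}+v_j+\varepsilon),\qquad M_{j,i}\le C(q_jM_{j+1,i}+v_j+\varepsilon).\tag{5}$$

One step in each variable yields

$$M_{j,j}\le C(q_j^2M_{j+1,j+1}+v_j+\varepsilon).\tag{6}$$

Fix $a\in A_1$, and suppose for contradiction that $y(b)f(a,b)\ge0$ for all $b\in B_1$. Then the last term in Lemma 3.3 vanishes for $g=f(a,\cdot)$ and $j=1$. Since $v_1=1$, the second inequality in (5) gives

$$f(a,a)\le C(q_1M_{1,2}+\varepsilon)\le C(q_1^2M_{2,2}+q_1+\varepsilon).$$

Put $\Pi_j=q_1\cdots q_{j-1}$. Iterating (6) and using $M_{J,J}\le\kappa^2C_0N^s$, we obtain

$$f(a,a)\le C\Big(q_1+\varepsilon+\sum_{j=2}^{J-1}\Pi_j^2v_j+\Pi_J^2N^s\Big).\tag{7}$$

We have $q_j=N^{-(\alpha_j-\alpha_{j-1})+d_j\theta_{j+1}}$, so $\Pi_j\le N^{\delta-\alpha_{j-1}}$. For $j\ge2$ we also have $\alpha_j-1=\alpha_{j-1}/\bar p$ and $\alpha_{j-1}\ge1$. Therefore

$$\Pi_j^2v_j\le N^{2\delta-(1-p/\bar p)\alpha_{j-1}}\le N^{2\delta-(1-p/\bar p)},\qquad \Pi_J^2N^s\le N^{2\delta+s-2\alpha_{J-1}} .$$

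By the choice of $\delta$ and $n$, the right-hand side of (7) tends to $0$ as $N\to\infty$. This contradicts (4) for large $N$.

Hence $f$ misclassifies some pair $(a,b)$ with $b\in B_1$. That pair has mass at least $c^2N^{-p}$. □

The last two lemmas are needed for Theorem 4. Fix an odd function $\psi\in C^\infty(\mathbb R)$ with $\psi=1$ on $[1,\infty)$.

**Lemma 3.4** If $R\ge1$ and $\|g\|_{H^m}\le R$, then $\|\psi\circ g\|_{H^m}\le CR^\mu$.

*Proof* Since $\psi$ is bounded, it suffices to bound $\|(\psi\circ g)^{(m)}\|_{L^2}$. The case $m=1$ is the chain rule.

Let $m\ge2$. We have $\|g^{(j)}\|_\infty\le CR$ for $j<m$. The derivative $(\psi\circ g)^{(m)}$ is a fixed linear combination of terms $\psi^{(l)}(g)\,g^{(j_1)}\cdots g^{(j_l)}$ with positive $j_1,\dots,j_l$ summing to $m$. Each term with $l<m$ has $L^2$ norm at most $CR^{m-1}$.

For the term with $l=m$, let $U$ be a primitive of $(\psi^{(m)})^2$. It is bounded because $\psi^{(m)}$ has compact support. Integration by parts gives

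$$\int_0^1\psi^{(m)}(g)^2(g')^{2m}=\Big[U(g)(g')^{2m-1}\Big]_0^1-(2m-1)\int_0^1U(g)(g')^{2m-2}g''\le CR^{2m-1}.\qquad\square$$

**Lemma 3.5** Let $\mathcal X=[0,1]$. Suppose that $\rho_X(\{1\})\ge1/2$, that $\operatorname{Prob}(y=1|x=1)=3/4$, and that labels on $[0,1)$ are deterministic. Then $h_\lambda=f_\lambda(\cdot,1)$ satisfies

$$\|h_\lambda\|_k\le\kappa\sqrt{2\mathcal D(\lambda)/\lambda},\qquad\int_{[0,1)}|h_\lambda-g_c|\,d\rho_X\le8\,\mathcal D(\lambda).$$

*Proof* The first bound follows from $\frac\lambda2\|f_\lambda\|_K^2\le\mathcal D(\lambda)$. For $x<1$ put $u=g_c(x)h_\lambda(x)$. The conditional excess risk at the pair $(x,1)$ is

$$\tfrac34(1-u)_++\tfrac14(1+u)_+-\tfrac12\ \ge\ \tfrac14|u-1| .$$

The conditional excess risk at every other pair is nonnegative. Integration gives the second bound. □

### 3.2 Proofs of main results

*Proof of Theorem 1* Let $\beta>1/3$, and let $g$ attain $\mathcal D_1(\tau)$ for some $\tau\le1$. Then $\mathcal E_1(g)\le C\tau^\beta$ and $\|g\|_k\le C\tau^{(\beta-1)/2}$. By Lemma 3.2,

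$$\mathcal D(\lambda)\le\mathcal E(g\otimes g)+\frac\lambda2\|g\|_k^4\le C\big(\tau^{(3\beta-1)/2}+\lambda\tau^{2\beta-2}\big).$$

The choice $\tau=\lambda^{2/(3-\beta)}$ proves the first statement.

Now let $\beta=1/3$. By Lemma 3.1 there are $g_n$ with $\|g_n\|_k\le n$ and $\mathcal E_1(g_n)\le C/n$. Along a subsequence, $g_n/n$ converges weakly in $\mathcal H_k$, hence pointwise and boundedly, to some $v$. Write $u_n=yg_n(x)$ and $V=yv(x)$, and let primes denote the same quantities at $(x',y')$. Since $\mathbb E(u_n/n)_-\le C/n^2$, we have $0\le V\le\kappa$ almost surely.

For $M>0$ and $l\in\mathbb N$ consider

$$f=g_n\otimes g_n+M(g_l\otimes v+v\otimes g_l).$$

From $u_l\ge1-(1-u_l)_+$ we get

$$\mathcal E(f)\le\mathbb E\big(1-u_nu_n'-M(V+V')\big)_++2M\kappa C/l .$$

Let $l\to\infty$ and then $M\to\infty$. Dominated convergence and (2) give

$$\inf_{\mathcal H_K}\mathcal E\le\mathbb E\big[(1-u_nu_n')_+\mathbf 1_{\{V=V'=0\}}\big]\le\frac Cn+2C\,\mathbb E\Big[\frac{|u_n|}n\mathbf 1_{\{V=0\}}\Big].$$

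The right-hand side tends to $0$ along the subsequence. Since $\lim_{\lambda\to0}\mathcal D(\lambda)=\inf_{\mathcal H_K}\mathcal E$, the proof is complete. □

*Proof of Theorem 2* Scale $\omega$ so that $\omega\ge1$, and choose positive $s_i\uparrow s_*$. The distribution will be carried by a sequence of ladders in $(0,1/2)$ and by the point $1$, which gets label $-1$.

**Step 1: Separating functions.** The $i$th ladder will use $s=s_i$ and lie strictly to the left of all earlier ladders. List all levels in one sequence, ladder by ladder, and by increasing $j$ within a ladder. Denote their sets $B_j$ by $B^{(1)},B^{(2)},\dots$.

For even $d$ let $P_d(x)=\prod_{e=1}^d(2x-2e-1)$. Then $P_d\ge1$ outside $(1,d+1)$, and $(-1)^{e+1}P_d(e)\ge1$ for $e=1,\dots,d$. Define

$$g_0(x)=(3-4x)\,\omega(x),\qquad g_l(x)=g_{l-1}(x)\,P_d(x/w),$$

where $d$ and $w$ are the degree and scale of the $l$th level. All $g_l$ lie in $\mathcal H_k$ by (S).

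We have $g_0\ge1$ on $[0,1/2]$ and $g_0(1)\le-1$. Different levels occupy disjoint intervals. So the $l$th factor is at least $1$ at every atom outside $B^{(l)}$, while on $B^{(l)}$ it has the sign of the label and modulus at least $1$. Consequently

$$y\,g_l(x)\ge1\quad\text{at every atom outside }\bigcup_{l'>l}B^{(l')}.\tag{8}$$

**Step 2: The distribution.** Suppose that the first $i-1$ ladders are fixed, and let $g_*$ be the last function defined so far. Fix the parameters of Section 3.1 for $s=s_i$. The polynomial $\prod_{e\le j}P_{d_e}(x/w_e)$ has a fixed degree, and its coefficients are $O(\prod_{e\le j}w_e^{-d_e})=O(N^{\alpha_j})$. Hence there is $L\ge1$, independent of $N$, with

$$\Big\|g_*\prod_{e\le j}P_{d_e}(\cdot/w_e)\Big\|_k\le LN^{\alpha_j},\qquad0\le j\le J.\tag{9}$$

Put

$$c=\min\Big\{\frac{2^{-i-1}}{nJ},\ \frac1{2(1+\kappa)d_JL^{1+p}}\Big\},\qquad C_0=2(1+2\kappa L+L^4).$$

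Give each point of $A_j$ mass $2^{-i-1}/(nJ)$, and each point of $B_j$ mass $cN^{-p\alpha_j-\alpha_{j-1}}$. Finally choose $N\ge i$ so large that:

- the ladder is positioned as in Step 1, and Theorem 6 applies with these $c$ and $C_0$;
- each new $B^{(l)}$ has at most half the mass of $B^{(l-1)}$, and $B^{(1)}$ has mass at most $1/8$;
- the number $\lambda_i=N^{-p-2s_i}$ satisfies $\lambda_i^{1/i}\le c^2$.

All the ladders together have mass at most $3/4$. Put the remaining mass at $x=1$.

**Step 3: The classification problem.** Let the $l$th level be level $j$ of a ladder with constants $L$, $c$, $N$, and put $R_l=LN^{\alpha_j}$. By (9), $\|g_l\|_k\le R_l$. By (8), (9) and the halving of masses,

$$\mathcal E_1(g_{l-1})\le(1+\kappa LN^{\alpha_{j-1}})\cdot2d_jcN^{-p\alpha_j-\alpha_{j-1}}\le R_l^{-p}.\tag{10}$$

Given $R\ge\|g_0\|_k$, let $l$ be the first index with $R_l>R$. Then $\|g_{l-1}\|_k\le R$, so $\mathcal A(R)\le R^{-p}$. By Lemma 3.1, $\rho$ has exponent $\beta$.

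**Step 4: The pairwise problem.** Consider the $i$th ladder. Inequality (10) with $j=1$ gives $\mathcal E_1(g_*)\le N^{-p}$, and (9) gives $\|g_*\|_k\le L$. Comparing with $g_*\otimes g_*$ and using Lemma 3.2, we find

$$\mathcal D(\lambda_i)\le\tfrac12C_0N^{-p}.\tag{11}$$

Thus $\mathcal E(f_{\lambda_i})\le C_0N^{-p}$ and $\|f_{\lambda_i}\|_K\le C_0N^{s_i}$. Theorem 6 now yields

$$\mathcal R(f_{\lambda_i})\ge c^2N^{-p}\ge\lambda_i^{\frac p{p+2s_i}+\frac1i}.$$

As $i\to\infty$, we have $\lambda_i\to0$, and the exponent tends to $(p-1)_+/(p+3)=\Phi(\beta)$. □

**Remark 3.1** Choosing another smooth kernel on pairs does not help. Theorem 6 uses $K$ only to bound $f$ and its partial derivatives by multiples of $\|f\|_K$, so it holds whenever $\mathcal H_K\subset C^\infty([0,1]^2)$. Carry out the construction for such a $K$. Whether (11) holds or fails, we get $\mathcal D(\lambda_i)\ge c^2N^{-p}$. So $\mathcal D(\lambda)$ is again not $O(\lambda^\gamma)$ for any $\gamma>\Phi(\beta)$.

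*Proof of Theorem 3* Let $e_0,e_1,\dots$ be the standard basis of $\ell^2$. For $j\ge1$ put $a_j=1/(2j-1)$ and $b_j=1/(2j)$, and define

$$\phi(0)=e_0,\qquad\phi(a_j)=e_0+e_j/j,\qquad\phi(b_j)=2\phi(a_j)-\phi(a_{j+1}).$$

Extend $\phi$ linearly between consecutive points. It is continuous on $[0,1]$, so $k(x,x')=\langle\phi(x),\phi(x')\rangle$ is a Mercer kernel. The constant function $1$ has norm at most $1$, and every $g\in\mathcal H_k$ satisfies

$$g(b_j)=2g(a_j)-g(a_{j+1}).\tag{12}$$

Give $b_j$ label $-1$ and mass $\frac1{64}j^{-3p/2}2^{-(p+1)j}$. Give the $a_j$ label $+1$, and share the remaining mass among them in proportion to $j^{-2}$. Then $a_j$ has mass at least $1/(2j^2)$.

The vector $(2^n-1)e_0-\sum_{1\le j<n}j(2^n-2^j)e_j$ defines a function $g_n$ with $g_n(a_j)=2^{\min\{j,n\}}-1$ and $\|g_n\|_k\le n^{3/2}2^n$. Its loss is $2^n$ at $b_j$ for $j\ge n$, and zero at all other atoms. Hence $\mathcal E_1(g_n)\le(n^{3/2}2^n)^{-p}$, and $\rho$ has exponent $\beta$ by Lemma 3.1.

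The constant function on pairs has risk at most $1/16$, so $\mathcal E(f_\lambda)\le1/8$ for $\lambda\le1/8$. Let $f\in\mathcal H_K$ be any function with $\mathcal E(f)\le1/8$. The pair $(a_1,a_1)$ has mass at least $1/4$, so $f(a_1,a_1)\ge1/2$. Applying (12) in each variable gives

$$S_j:=2f(a_j,b_j)+f(b_j,a_{j+1})=4f(a_j,a_j)-f(a_{j+1},a_{j+1}).$$

Telescoping, we get

$$\tfrac12\le f(a_1,a_1)\le\sum_{j=1}^n4^{-j}S_j+4^{-n}\kappa^2\|f\|_K.\tag{13}$$

The pairs $(a_j,b_j)$ and $(b_j,a_{j+1})$ have label $-1$. Each has mass at least $j^{-\nu}2^{-(p+1)j}/512$, where $\nu=2+3p/2$. So for every finite set $I$ of indices,

$$\sum_{j\in I}4^{-j}S_j\le C\,\mathcal E(f)\max_{j\in I}j^\nu2^{(p-1)j}.\tag{14}$$

(i) Let $p<1$. Choose $j_0$, independently of $f$, so that the right-hand side of (14) is at most $1/8$ whenever $\min I>j_0$. Letting $n\to\infty$ in (13) shows that $S_j>0$ for some $j\le j_0$. Thus $f$ misclassifies one of $2j_0$ fixed pairs, and $\mathcal E(f)\ge\mathcal R(f)\ge c$. Taking $c\le1/8$ gives both assertions.

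(ii) Let $p\ge1$. Take $f=f_\lambda$, and let $n$ be the least integer with $2^{(p+3)n}\ge1/\lambda$. Put $X=2^{(p-1)n}\mathcal D(\lambda)$. Since $\|f_\lambda\|_K^2\le2\mathcal D(\lambda)/\lambda$, inequalities (13) and (14) give $1\le C(n^\nu X+\sqrt X)$. Hence $X\ge cn^{-\nu}$, which is the claim. □

*Proof of Theorem 4* (i) The conditional excess hinge risk of $g$ at $x$ is at least $|g_\rho(x)|(1-g_c(x)g(x))_+$. Also $|\psi\circ g-g_c|\le C(1-g_cg)_+$. Under bounded noise, Lemmas 3.1 and 3.4 therefore provide functions $h_j$, $j\ge0$, with

$$\|h_j\|_k\le C2^{\mu j},\qquad\|h_j-g_c\|_{L^1(\rho_X)}\le C2^{-pj}.$$

Put $\Delta_0=h_0$ and $\Delta_j=h_j-h_{j-1}$. Then $\|\Delta_j\|_k\le C2^{\mu j}$ and $\|\Delta_j\|_{L^1(\rho_X)}\le C2^{-pj}$. Moreover $f_c=\sum_{i,j}\Delta_i\otimes\Delta_j$, with absolute convergence in $L^1(\rho_X\times\rho_X)$. The function $f=\sum_{i+j\le n}\Delta_i\otimes\Delta_j$ thus satisfies

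$$\|f\|_K\le Cn2^{\mu n},\qquad\mathcal E(f)-\mathcal E(f_c)\le\|f-f_c\|_{L^1(\rho_X\times\rho_X)}\le Cn2^{-pn}.$$

Choose $n$ with $2^n\asymp\lambda^{-1/(p+2\mu)}$.

(ii) For $j\ge1$ put $x_j=1/(j+1)$, $r_j=x_j^2/4$ and $w_j=2^{-j}r_j/m$. The intervals $(x_j-r_j,x_j+r_j)$ are disjoint subsets of $(0,1)$. Let $\vartheta=(m-\frac12)/\mu$ and $R_j=j^{2m}2^{\vartheta j}$.

The $j$th cluster consists of the points $x_j+lw_j$ with $-1\le l\le m-1$. The point with $l=-1$ has label $-1$ and mass $\varepsilon R_j^{-p}$, where $\varepsilon$ is chosen so that $\varepsilon\sum_jR_j^{-p}=1/4$. The other points have label $+1$ and mass $1/(8mj^2)$ each. Put the remaining mass, which exceeds $1/2$, at $x=1$, and let $\operatorname{Prob}(y=1|x=1)=3/4$.

Let $\chi$ be smooth, equal to $1$ on $[-1,1]$, and supported in $(-2,2)$. Put $\tau_j=w_j$ if $m=1$, and $\tau_j=r_j/2$ if $m\ge2$. Define

$$\varphi_j(x)=\frac{2(x-x_j)}{w_j}\,\chi\Big(\frac{x-x_j}{\tau_j}\Big).$$

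By scaling, $\|\varphi_j\|_k\le Cw_j^{-1}\tau_j^{3/2-m}\le CR_j$. So $g_n=1+\sum_{j\le n}\varphi_j$ has norm at most $CR_n$. It equals $1$ at $x=1$, and $1+2l$ at $x_j+lw_j$ for $j\le n$. Its only excess loss is the value $2$ at the negative points of the later clusters. Its excess risk is therefore $O(R_n^{-p})$, and $\rho$ has exponent $\beta$.

Each point of the $j$th cluster has mass at least a constant multiple of $R_j^{-p}$. By Lemma 3.5, there is $c_1>0$ such that $\mathcal D(\lambda)\le c_1R_j^{-p}$ implies $|h_\lambda-g_c|\le2^{-m}$ on that cluster. The $m$th finite difference of $g_c$ on the cluster has modulus $2$, so that of $h_\lambda$ then has modulus at least $1$. In this case

$$1\le w_j^{m-1}\int_{x_j-w_j}^{x_j+(m-1)w_j}|h_\lambda^{(m)}|\le Cw_j^{m-1/2}\|h_\lambda\|_k\le C2^{-\mu\vartheta j}\sqrt{\mathcal D(\lambda)/\lambda}.$$

Therefore $\mathcal D(\lambda)\ge c\min\{R_j^{-p},\lambda2^{2\mu\vartheta j}\}$ for every $j$. Choosing $2^{\vartheta j}\asymp\lambda^{-1/(p+2\mu)}$ proves (ii) with $\nu=2mp$.

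(iii) Let $\rho_X$ be Lebesgue measure on $I_-=[0,\frac14]$ and $I_+=[\frac12,\frac34]$, plus an atom of mass $1/2$ at $1$. Give $I_\pm$ the label $\pm1$, and let $\operatorname{Prob}(y=1|x=1)=3/4$.

The Gaussian RKHS is dense in $C[0,1]$. It therefore contains a function $g$ that is within $1/2$ of $\pm3$ on $I_\pm$ and within $1/2$ of $1$ at $x=1$. Then $g/g(1)$ has zero excess risk, so $\mathcal D_1(\lambda)=O(\lambda)$.

Suppose that $\mathcal D(\lambda)=O(\lambda^\gamma)$ for some $\gamma>0$. On the diagonal, $\partial_x^n\partial_{x'}^nk=(2n)!/(n!\sigma^{2n})$. The reproducing property for derivatives [12, Corollary 4.36] thus gives $\|h^{(n)}\|_\infty\le(2/\sigma)^n\sqrt{n!}\,\|h\|_k$. Take $\lambda=(n!)^{-1/2}$, and let $Q_n$ be the Taylor polynomial of $h_\lambda$ at $0$ of degree less than $n$. By Lemma 3.5,

$$\int_{I_-\cup I_+}|Q_n-g_c|\le C(n!)^{-\gamma/2}+C^n(n!)^{-1/4}.\tag{15}$$

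Every polynomial $Q$ of degree less than $n$ satisfies $\sup_{[0,1]}|Q|\le C^n\int_{I_-}|Q|$, by expansion in the Legendre polynomials of $I_-$. Apply this to $Q_n+1$. By (15), $Q_n\to-1$ uniformly on $[0,1]$. But (15) also gives $Q_n\to1$ in $L^1(I_+)$, a contradiction. □

*Proof of Corollary 5* (i) By (1) and the Lipschitz property of the hinge loss,

$$\mathbb E\,\mathcal E(f_{T+1})\le\frac{C\sqrt{\log T}}{\lambda\sqrt T}+\mathcal D(\lambda).\tag{16}$$

Insert Theorem 1 and the stated value of $\lambda$.

(ii) Induction on $t$ gives $\|f_{T+1}\|_K\le\kappa^2/\lambda\le\kappa^2T^b$. Suppose that $\mathbb E\,\mathcal E(f_{T+1})=O(T^{-\epsilon})$. Then $\mathcal D(\tau)\le C(T^{-\epsilon}+\tau T^{2b})$ for all $\tau>0$ and all large $T$. The choice $T=\lceil\tau^{-1/(2b+\epsilon)}\rceil$ gives a polynomial rate for $\mathcal D$, contradicting Theorem 2.

(iii) With the pair label $r(y,y')=y$ and the kernel $((x,x'),(u,u'))\mapsto k(x,u)$, the algorithm of [7] is the univariate online SVM. So (16) holds for it with $\mathcal E_1$ and $\mathcal D_1$ in place of $\mathcal E$ and $\mathcal D$. Clipping does not increase the hinge loss, and Lemma 3.2 gives $\mathcal E(\hat g\otimes\hat g)\le3\,\mathcal E_1(\hat g)$. □

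## 4 Conclusion

The Bayes rule for same-class prediction is a tensor square, but the approximation assumption behind hinge-loss learning rates does not pass to the square unchanged. For noise-free labels, the exponent $\beta$ becomes $(3\beta-1)_+/(3-\beta)$ in the worst case, and the Gaussian kernel realizes that case. Under bounded noise, a Sobolev kernel of order $m$ has worst-case exponent $\Phi_m(\beta)$.

These results concern fixed kernels and worst-case distributions, and several questions remain. Firstly, the Gaussian lower bound holds along a sequence of values of $\lambda$ and uses an atomic distribution. We do not know what happens when $\rho_X$ has a density bounded above and below. Secondly, for Sobolev kernels with $m\ge2$ and noise-free labels, Theorems 1 and 4 guarantee the exponent $\max\{\Phi(\beta),\Phi_m(\beta)\}$ up to logarithms, and we have not determined whether this is sharp. Thirdly, it would be useful to know how much of the loss remains when the Gaussian width may shrink with the sample size.
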